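# Accuracy vs. Simplicity: Almost Anything Goes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several people share a database, and each finds the best linear regression of the size she prefers. What must their beliefs have in common? We characterize the sets of variables, coefficient signs, and values of $R^2$ that can occur together along the efficient frontier of a real-valued database. There are exactly two restrictions: accuracy rises strictly with complexity, and a rule that merely adds one variable to its predecessor keeps the predecessor's signs. Every profile obeying them is realized exactly, without auxiliary variables. Moreover, for any $\varepsilon>0$, it is realized so that no other rule with $k$ variables improves by $\varepsilon$ on the best rule with $k-1$. Some profiles force exponentially strong collinearity. Yet a single coefficient can change sign at all but a bounded number of steps even when the predictors are nearly orthogonal. Simple exclusionary rules are more constrained, and we characterize their rational-valued frontiers by one family of inequalities.

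> "De gustibus non est disputandum." (Latin maxim)

## 1 Motivation

Carol: "Foreign aid is bad for growth."

Dan: "How do you know?"

Carol: "I ran every regression with five variables. One stands far above the rest, and it gives aid a negative coefficient."

Dan: "I ran every regression with six. One stands far above the rest, and it gives aid a positive coefficient."

Carol: "Then we must have different data."

Dan: "I used yours. I just mind a sixth variable less than you do."

Carol: "Well, at least I know that you dropped one of my five."

Carol's last inference is correct. Had Dan kept all her variables, some weighted average of their equations would give aid a zero coefficient. That equation would use at most five variables and fit better than hers.

One might expect further inferences of this kind. Each of them has found a global optimum, and all the regressions they compared come from a single covariance matrix. If colleagues reported the best rules with four, seven, and eight variables, the reports would seem bound to constrain one another in more intricate ways.

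We show that they do not. As far as variables, signs, and accuracies are concerned, Carol has found the only restriction, apart from the fact that additional complexity must buy additional accuracy.

## 2 Tastes and Beliefs

Aragones, Gilboa, Postlewaite, and Schmeidler (2003, 2005) model induction as a choice among rules that differ in accuracy and complexity. They prove that the feasible set of this problem is hard to compute. Their 2003 paper closes with two explanations of disagreement among equally informed people: such people may have discovered different rules, or they may value simplicity differently.

We ask how much the second explanation can account for by itself. We therefore remove all computational limitations. Everyone knows every rule and chooses an efficient one. Which collections of beliefs can such a population hold?

The question resembles that of Sonnenschein (1973) and Debreu (1974), who asked what individual optimization implies for aggregate excess demand. Here the observer hears people's theories but does not see their data. She wishes to test the hypothesis that they are all reasoning optimally from the same facts.

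## 3 Outline

Section 4 deals with linear regression. Theorem 1, the main result, lists all the profiles of variables, signs, and accuracies that efficient rules can display. It also shows that each profile can be produced with decisive winners, so that the disagreement owes nothing to near-ties among rules of equal size.

The construction uses highly collinear predictors. Theorem 2 proves that some profiles leave no choice in this matter. Proposition 3 shows that persistent disagreement about one variable needs almost no collinearity.

Section 5 turns to simple exclusionary rules, where even the shape of the frontier is restricted. Section 6 discusses earlier work and implications. Appendix A gives the proofs, and Appendix B collects the elementary facts about least squares that they use.

## 4 Targeted Learning

### 4.1 Efficient Rules

A *database* consists of $n$ real-valued observations of predictors $X_1,\dots,X_m$ and of a variable $Y$. We assume that $Y$ is correlated with at least one predictor. A *rule* is a set $K\subset\{1,\dots,m\}$. Its complexity is $|K|$. Its accuracy $R^2_K$ is the coefficient of determination in the regression of $Y$ on these predictors and an intercept. The symbol $\subset$ allows equality.

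A rule is *efficient* if no other rule is at least as simple and at least as accurate, with one comparison strict. These are the rules that can be chosen by someone who strictly likes both simplicity and accuracy. The predictors in an efficient rule have unique, nonzero coefficients, since otherwise one of them could be dropped at no cost.

A *profile* of length $L$, where $1\le L\le m$, is a list $(K_k,\sigma^k,r_k)_{k=1}^L$. Here $K_k$ is a set of $k$ predictors, $\sigma^k:K_k\to\{+,-\}$ assigns them signs, and $r_k$ is a number. We put $r_0=0$. The profile is *admissible* if it satisfies two conditions.

**(A)** $0<r_1<\dots<r_L\le1$.

**(B)** Whenever $K_{k-1}\subset K_k$, the signs $\sigma^{k-1}$ and $\sigma^k$ agree on $K_{k-1}$.

**Theorem 1** *(a) In every database, the complexities of the nonempty efficient rules are $1,\dots,L$ for some $L$. Choosing one efficient rule of each complexity, and recording its signs and accuracy, gives an admissible profile.*

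*(b) For every admissible profile and every $\varepsilon>0$, there is a database with $m$ predictors and $L+3$ observations such that:*

- *the nonempty efficient rules are exactly $K_1,\dots,K_L$;*
- *$K_k$ has coefficient signs $\sigma^k$ and accuracy exactly $r_k$;*
- *for $1\le k\le L$, every other rule of complexity $k$ has accuracy below $r_{k-1}+\varepsilon$.*

Part (a) is elementary and essentially known (see Section 6.1). The contribution is part (b).

The margin in (b) is the best possible whenever $k<m$. Indeed, there are then at least two ways to add a variable to $K_{k-1}$. Both achieve at least $r_{k-1}$, and one of them differs from $K_k$. Thus $K_k$ can be made the only rule of its size that derives appreciable benefit from having a $k$-th variable.

For an example, let $L=m$. At each step from $k$ to $k+1$, for $2\le k\le m-2$, drop one variable, add two others, and reverse the sign of every variable retained. Keep the old signs at the first and last steps. This profile is admissible with any accuracies satisfying (A). Throughout the middle of the frontier, neighbors share all but one of the simpler rule's variables, and they disagree about the effect of every one they share.

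What makes (b) delicate is a shortage of parameters. When $L=m$, there are only $m(m+1)/2$ correlations with which to control $2^m$ regressions. One cannot give each rule its own block of variables, since a variable may have to play conflicting roles in many rules.

The proof places the predictors on a hierarchy of scales. As the scales separate, the span of any set of predictors approaches a subspace determined by Gaussian elimination. We arrange that the limiting span of each unwanted rule is orthogonal to the residual of some simpler efficient rule, possibly the empty one. That residual then certifies that the unwanted rule is no better.

### 4.2 The Role of Collinearity

Call $\tau$ the *tolerance* of predictor 1 if the regression of $X_1$ on all the other predictors has $R^2=1-\tau$. A qualitative pattern of opinions can force $\tau$ to be exponentially small, whatever the accuracies and the margins.

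**Theorem 2** *Let $L\ge4$, and let $K_1,\dots,K_L$ be efficient rules with $|K_k|=k$, all containing predictor 1. Suppose that, for every $k\le L-2$, we have $K_k\subset K_{k+2}$ and predictor 1 has opposite signs in these two rules. Then $\tau<2^{4-L}$.*

The hypothesis can be met. Let $m=L$ be even. Take $K_k=\{1,\dots,k\}$ for odd $k$ and $K_k=\{1,\dots,k-1\}\cup\{m\}$ for even $k$. Give predictor 1 the signs $+,+,-,-,+,+,\dots$, and give all others the sign $+$. Signs change only when predictor $m$ is dropped, so Theorem 1 applies. Hence no proof of Theorem 1 can confine itself to correlation matrices with polynomially bounded condition numbers.

Repeated reversals are nevertheless possible in very well-conditioned data.

**Proposition 3** *For every $\varepsilon>0$ there is an integer $D$ such that, for every even $m>2D$, some database with $m$ predictors has the following properties. All eigenvalues of the predictors' correlation matrix lie in $[1-\varepsilon,1+\varepsilon]$. For every $k$ with $D<k\le m-D$, efficient rules of complexity $k$ exist, and all of them contain predictor 1 with the sign of $(-1)^k$.*

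This proposition makes no claim of large margins.

## 5 Untargeted Learning

We now take entries $x_{ij}\in[0,1]$, measuring the degree to which case $i$ has attribute $j$. Following Aragones et al. (2003, Section 5.2), a *simple exclusionary rule* is a set $E$ of attributes that are claimed never to occur together. Its accuracy is

$$\theta(E)=\frac1n\sum_{i\le n}\max_{j\in E}(1-x_{ij})^2,\qquad \theta(\varnothing)=0 .$$

The *frontier* is the sequence $r_k=\max_{|E|\le k}\theta(E)$, $k\ge0$. It starts at $0$, lies in $[0,1]$, is nondecreasing, and is eventually constant.

**Theorem 4** *Every frontier of simple exclusionary rules satisfies*

$$r_{k+a}\ \ge\ \Big(1-\frac al\Big)r_k+\frac al\,r_l\qquad\text{for all integers } k\ge0,\ 1\le a\le l. \tag{E}$$

*Conversely, every nondecreasing, eventually constant sequence of rationals in $[0,1]$ that starts at $0$ and satisfies (E) is the frontier of a database with entries in $\{0,1\}$, for suitable numbers of cases and attributes.*

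The feasible set need not be convex: the sequence $0,\frac12,\frac23,1,1,\dots$ satisfies (E). But a good complex exclusionary rule always leaves traces among the simpler ones, and (E) says exactly how strong these must be. In regression the traces can be arbitrarily faint.

## 6 Conclusion

### 6.1 Related Literature

It has long been known that best subsets need not be nested; see Miller (2002). The closest antecedents of Theorem 1 are Cover and Van Campenhout (1977) and Van Campenhout (1980). They show that classification error can depend on the set of measurements in an essentially arbitrary monotone way. Their Gaussian constructions allow a measurement to be a vector, which corresponds to selecting among blocks of regressors. They control all subsets, whereas we control the efficient ones and bound the rest. In our problem, however, each predictor is a single column, and the signs are prescribed as well.

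Condition (B) follows from Leamer (1975): deleting a variable cannot reverse the sign of a coefficient with a larger absolute $t$-statistic. Knaeble and Dutter (2015) study reversals between two given nested regressions. Soussen et al. (2015) and Nikolova (2016) describe general properties of best-subset paths, including their relation to penalized regression. The strict monotonicity in (A) is familiar from that literature. To our knowledge, the sufficiency of (A) and (B) is new, as are the optimal margins and the results of Section 4.2.

Passing from a subspace to the span of its leading terms is a standard degeneration (Eisenbud, 1995, Chapter 15). Our task is to find one such degeneration that serves all the rules at once.

Inequality (E) is a form of the averaging argument behind the greedy algorithm of Nemhauser, Wolsey, and Fisher (1978). The converse uses independent partitions, as in Feige (1998). Rubinstein and Zhao (2021) construct submodular problems that are hard at several budgets simultaneously. Theorem 4 concerns the exact sequence of optimal values.

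Disagreement generated by model choice is also studied by Montiel Olea, Ortoleva, Pai, and Prat (2022), and its strategic use by Schwartzstein and Sunderam (2021).

### 6.2 Discussion

Our results describe what is possible, and they do not say what is typical. Theorem 1 prescribes the signs of the coefficients but not their magnitudes. It also uses real-valued predictors, and we do not know which profiles can arise from binary ones.

The phenomenon does not depend on small samples. Replicating all observations equally often changes no coefficient and no accuracy. Nor does it require unusual preferences. If the increments $r_k-r_{k-1}$ decrease strictly, each $K_k$ uniquely maximizes $R^2_K-\lambda|K|$ for some $\lambda>0$. If the increments are also nearly equal, these values of $\lambda$ can be taken close to one another.

### 6.3 Implications

An observer who is told the variables, signs, and accuracy of one rule at each complexity $1,\dots,L$ now has a complete test of common data and optimal reasoning. She should check (A) and (B). If both hold, differences in taste can explain everything she has heard.

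Theorem 1 also bears on learning without new facts. When all signs are positive, condition (B) is vacuous. A person may then be told every efficient rule but one, together with all the efficient accuracies, and this information alone excludes no candidate for the missing rule. Yet that rule may be the only one of its size worth considering.

## 7 Appendix A: Proofs

We use the conventions of Appendix B.

**Proof of Theorem 1(a):**

Let $r_k$ be the highest accuracy attained with at most $k$ predictors. If $r_{k+1}=r_k$, the residual of a rule attaining $r_k$ is orthogonal to every predictor, so $r_k$ is the accuracy of the full regression. Thus $r_k$ increases strictly up to some $L$ and is constant afterwards. The nonempty efficient rules are exactly the most accurate rules of sizes $1,\dots,L$, and (A) follows.

Suppose that $K_{k-1}\subset K_k$ and that some coefficient changes sign. A strict convex combination of the two coefficient vectors vanishes in that coordinate, so it uses at most $k-1$ predictors. By convexity its squared error is below $1-r_{k-1}$, a contradiction. $\square$

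Part (b) rests on a lemma about arbitrary subspaces. This generality allows an induction through quotient spaces.

Let $W$ be a real vector space of dimension $L+1$, where $L\ge0$. A *configuration* in $W$ consists of the following data.

- A finite family $\mathcal F$ of proper subspaces, with distinguished members $S_0,\dots,S_L$ such that $\dim S_k=k$. The other members are *rivals*. An index $k\in\{1,\dots,L\}$ is an *extension* if $k\ge2$ and $S_{k-1}\subset S_k$. Otherwise it is a *revision*.
- For each $k\ge1$, a nonempty cone $C_k\subset S_k$ that is open in $S_k$. For an extension, $C_k$ is one of the two open half-spaces bounded by $S_{k-1}$.

Consider an ordered basis $b_1,\dots,b_{L+1}$ of $W$. A *tail* is the span of a final segment of the basis. Attach to the basis vectors linearly independent *labels* $w_1,\dots,w_{L+1}$ in a Euclidean space.

If the first nonzero coordinate of $v\in W$ is $c$, on $b_j$, call $b_j$ the *lead* of $v$ and write $v^*=cw_j$. Put $0^*=0$. For a subspace $M$, let $M^*$ be the span of $\{v^*:v\in M\}$. By Gaussian elimination, the vectors of $M$ have exactly $\dim M$ different leads, and their labels form a basis of $M^*$.

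Given a unit vector $y$ in the Euclidean space, let $\rho_k$ be $y$ minus its projection on $S_k^*$. Given a tail $T$, call a subspace $Q$ *tame* if $Q\subset S_L$ or $Q\cap T=\{0\}$.

**Lemma 5** *Every configuration admits an ordered basis, a nonzero tail $T$, and vectors $v_k\in C_k$ with the following property. For every $r$ with $0=r_0<r_1<\dots<r_L\le1$, there are labels and a unit vector $y$, whose inner products depend continuously on $r$, such that:*

1. *$\|\rho_k\|^2=1-r_k$ for all $k$, and $\rho_L\perp W^*$.*
2. *If $k$ is an extension, $\langle v_k^*,\rho_{k-1}\rangle>0$. If $k$ is a revision, the lead of $v_k$ is the last lead of $S_k$, and when $y-\rho_k$ is expanded in labels, the term belonging to this lead is a positive multiple of $v_k^*$.*
3. *Every $S_k$ is tame, and no rival of dimension $L$ contains $T$.*
4. *For every rival $M$ there are an index $k<\dim M$, a tail $U$, and a tame $Q\in\mathcal F$ with $M\cap U\subset Q\subset M$, such that $\rho_k$ is orthogonal to $M^*$ and to the labels of all basis vectors outside $U$.*

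The theorem needs only properties 1 and 2 and the relation $\rho_k\perp M^*$. The remaining assertions carry the induction.

**Proof of Lemma 5:**

We use induction on $L$. For $L=0$, take $T=W$ and a label orthogonal to $y$. There are no rivals. Now let $L\ge1$.

*Step 1: A smaller configuration.* Put $S_{L+1}=W$. Let $q$ be the last revision, so that $S_q\subset\dots\subset S_{L+1}$. Let $i$ be the least index above $q$ with $S_{q-1}\subset S_i$. Note that $S_{q-1}\not\subset S_{i-1}$ if $q\ge2$.

Call a member of $\mathcal F$ *small* if its dimension is below $q$. For each pair of small members $Q\not\subset M$, fix a subspace spanned by $M$ and one vector of $Q\setminus M$. These subspaces, together with the members of $\mathcal F$, are the *test spaces*.

For $s\in\{q,\dots,L+1\}\setminus\{i\}$, in increasing order, choose $g_s\in S_s$, with $g_q\in C_q$. Writing $N_s$ for the span of the earlier choices, we require of every test space $Z$ that

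$$g_s\in Z+N_s\ \Longrightarrow\ S_s\subset Z+N_s .$$

This only requires avoiding finitely many proper subspaces of $S_s$. Since $N_s\subset S_{s-1}$, we get $g_s\notin S_{s-1}$. Since $N_q=\{0\}$, every member of $\mathcal F$ containing $g_q$ contains $S_q$.

Let $N$ be the span of all the chosen vectors, and let bars denote images in $\overline W=W/N$. This space has dimension $q$.

Suppose that a test space $Z$ of dimension at most $q$ meets $N$ nontrivially. Then $g_s\in Z+N_s$ for some $s$, so $S_s\subset Z+N_s$. Now $\dim N_s$ is $s-q$ for $s<i$ and $s-q-1$ for $s>i$. Counting dimensions gives $\dim Z=q$, $s<i$, and $Z\subset S_s\subset S_{i-1}$. Consequently, for small $M$ and $Q$:

**(G1)** $M\cap N=\{0\}$.

**(G2)** If $\overline Q\subset\overline M$ but $Q\not\subset M$, then $\dim M=q-1$ and $M\subset S_{i-1}$.

**(G3)** For $k<q$, $\overline Q\subset\overline S_k$ if and only if $Q\subset S_k$.

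Here (G3) follows from (G2), and is trivial if $q=1$.

For $s\ge q$, the space $S_s\cap N$ is spanned by the chosen $g_t$ with $t\le s$. Hence $\overline S_q=\dots=\overline S_{i-1}$ is a hyperplane $G$ of $\overline W$, and $\overline S_i=\overline W$. The preimage of $G$ within $S_i$ is $S_{i-1}$. In particular, $G\ne\overline S_{q-1}$ if $q\ge2$.

The images of the small members, together with $G$, form a configuration in $\overline W$, with distinguished spaces $\overline S_k$ and cones $\overline C_k$ for $k<q$. By (G1) and (G3), small rivals remain rivals, and each index $k<q$ remains an extension or a revision as before.

The induction hypothesis supplies a basis $b'_1,\dots,b'_q$, a tail $T'$, vectors $v'_k$, labels $w'_1,\dots,w'_q$, and $y$. We have $T'\not\subset G$. This follows from property 3 if $q\ge2$, and from $G=\{0\}$ if $q=1$.

*Step 2: The basis.* Let $p$ be the last index with $b'_p\notin G$. Then $b'_p\in T'$, and the leads of $G$ are the $b'_j$ with $j\ne p$.

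Lift each $b'_j$ to a vector $\tilde b_j\in S_i$. Order a basis of $W$ as

$$\tilde b_1,\dots,\tilde b_{p-1};\quad g_{L+1},\dots,g_{i+1};\quad \tilde b_p,\dots,\tilde b_q;\quad g_{i-1},\dots,g_q .$$

Either of the first two groups may be empty. Define $g_i=\tilde b_p$. For $j>p$ we have $b'_j\in G$, so $\tilde b_j\in S_{i-1}$. Therefore:

**(F1)** For $q<s\le L+1$, $g_s\in S_s\setminus S_{s-1}$, and all basis vectors after $g_s$ lie in $S_{s-1}$.

Let $T$ be the tail beginning at $g_L$. Give $\tilde b_j$ the label $w'_j$. Write $z_s$ for the label of $g_s$. Thus $z_i=w'_p$, and the other $z_s$ will be defined in Step 3.

The coordinates of $v$ on the $\tilde b_j$ are those of $\overline v$ on the $b'_j$. A vector of $S_i$ has no coordinates in the second group. If $\overline v\notin T'$, the lead of $v$ precedes that group. Hence:

**(F2)** If $v\notin N$, and either $v\in S_i$ or $\overline v\notin T'$, then the lead of $v$ is the lift of the lead of $\overline v$, and $v^*=\overline v^{\,*}$.

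**(F3)** If $Q$ is small and $\overline Q$ is tame, then $Q$ is tame and $v^*=\overline v^{\,*}$ for all $v\in Q$.

To verify (F3), note that by (G3) either $Q\subset S_{q-1}\subset S_i$ or $\overline Q\cap T'=\{0\}$. The identity then follows from (G1) and (F2). If $i=L+1$, then $T=N$, and $Q$ is tame by (G1). If $i\le L$, then $S_i\subset S_L$ and $\overline T\subset T'$, so $Q$ is tame in either case.

By (F3), $S_k^*=\overline S_k^{\,*}$ for $k<q$. The residuals $\rho_0,\dots,\rho_{q-1}$ are thus unchanged.

Let $H=G^*$, the span of the $w'_j$ with $j\ne p$. For $k\ge q$, the leads of $S_k$ include $g_q,\dots,g_k$. By (F2), applied to $S_q$, they also include the $\tilde b_j$ with $j\neq p$. This accounts for $k$ leads, so

$$S_k^*=H+\operatorname{span}(z_q,\dots,z_k)\qquad(q\le k\le L). \tag{1}$$

*Step 3: The new labels.* Use the subscript $H$ for projection on $H$. Write $w'_p=(w'_p)_H+\kappa a$, where $\kappa>0$ and $a$ is a unit vector orthogonal to $H$. By property 1 for $\overline W$, there is an orthogonal decomposition

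$$y=y_H+\alpha a+\rho_{q-1},\qquad \|y_H\|^2+\alpha^2=r_{q-1}.$$

The old labels and $y$ span $E'=H\oplus\mathbb Ra\oplus\mathbb R\rho_{q-1}$. Set

$$\eta_q=\sqrt{r_q-\|y_H\|^2}>|\alpha|,\qquad \eta_s=\sqrt{r_s-r_{s-1}}\quad(q<s\le L).$$

For $q<s\le L$, let $\omega_s\in\{1,-1\}$ be the sign for which $\omega_sg_s\in C_s$. In a new space $E''$ with orthonormal basis $u_q,\dots,u_{L+2}$, define

$$\hat y=\sum_{s=q}^L\eta_su_s+\sqrt{1-r_L}\,u_{L+2},$$

$$t_s=\omega_s\Big(\frac{u_s}{\eta_s}-\frac{u_{s-1}}{\eta_{s-1}}\Big)\quad(q<s\le L),\qquad t_{L+1}=u_{L+1}.$$

Every $t_s$ is orthogonal to $\hat y$. Since $|\alpha|<\eta_q$, there is a unique $\mu>0$ for which

$$\hat a=(\alpha/\eta_q)u_q+\mu t_i$$

is a unit vector. The pair $(\hat y,\hat a)$ has the same inner products as $(y-y_H,a)$. We may therefore embed $E'$ isometrically in the orthogonal sum $H\oplus E''$, so that $y-y_H=\hat y$ and $a=\hat a$.

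Put $z_q=u_q$. Observe that $\langle u_q,\rho_{q-1}\rangle\ge\eta_q-|\alpha|>0$. For $s>q$ with $s\ne i$, put

$$t'_s=t_s-\frac{\langle t_s,\rho_{q-1}\rangle}{\langle u_q,\rho_{q-1}\rangle}\,u_q,\qquad z_s=t'_s+\frac{\langle t'_s,a\rangle}{\kappa}\,(w'_p)_H .$$

Because $t'_s$ is orthogonal to $H$ and to $\rho_{q-1}$, we obtain:

**(F4)** For every $s>q$, the projection of $z_s$ on $E'$ is a multiple of $w'_p$.

Modulo $H+\mathbb Ru_q$, each $z_s$ with $s>q$, including $z_i$, is a positive multiple of $t_s$. Hence

$$H+\operatorname{span}(z_q,\dots,z_s)=H+\operatorname{span}(u_q,\dots,u_s)\qquad(q\le s\le L+1).$$

The labels are therefore independent. By (1),

$$\rho_k=\sum_{s=k+1}^L\eta_su_s+\sqrt{1-r_L}\,u_{L+2}\qquad(q\le k\le L). \tag{2}$$

For $q\le k<L$, it follows that $\langle t_s,\rho_k\rangle$ equals $\omega_s$ if $s=k+1$ and is zero otherwise. Together with (F4), which handles $k=q-1$, this gives:

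**(F5)** For $q-1\le k<L$, $\rho_k$ is orthogonal to every label except $z_{k+1}$.

The basis and $T$ were chosen without reference to $r$. All the new inner products are continuous functions of $r$ and of the old inner products. In particular, $\mu$ is the positive root of a quadratic with positive leading coefficient and negative constant term.

*Step 4: The distinguished spaces.* For $k<q$, let $v_k\in C_k$ be the lift of $v'_k$. By (F3), the value of $\|\rho_k\|$, property 2, and the tameness of $S_k$ are inherited.

For $k\ge q$, the space $S_k$ is tame because it lies in $S_L$, and (2) gives the rest of property 1. Take $v_q=g_q$, which is the last basis vector. Then $y-\rho_q=y_H+\eta_qv_q^*$, as property 2 requires. For $k>q$, take $v_k=\omega_kg_k$. Then $\langle v_k^*,\rho_{k-1}\rangle$ is a positive multiple of $\omega_k\langle t_k,\rho_{k-1}\rangle=1$.

*Step 5: Rivals that are not small.* Let $M$ be a rival with $\dim M\ge q$. If $S_q\subset M$, let $k\ge q$ be the largest index with $S_k\subset M$, and put $Q=S_k$. Otherwise put $k=q-1$ and $Q=\{0\}$. In both cases $k<\dim M\le L$.

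No vector of $M$ has lead $g_{k+1}$. In the first case, such a vector would lie in $S_{k+1}\setminus S_k$ by (F1), forcing $S_{k+1}\subset M$. In the second case, it would be a multiple of $g_q$, forcing $S_q\subset M$.

Let $U$ be the tail beginning at $g_{k+1}$. The basis vectors after $g_{k+1}$ lie in $Q$, so $M\cap U\subset Q$. Now (F5) gives property 4. Also $g_{k+1}\in T\setminus M$, which completes property 3.

*Step 6: Small rivals.* Let $M$ be a small rival, and let $k$, $U'$, and $Q'$ be given by property 4 for $\overline M$.

If $M\subset S_{i-1}$ or $Q'=\overline M$, put $Q=M$. Otherwise $\dim Q'<q-1$, so $Q'=\overline Q$ for some small $Q$, and $Q\subset M$ by (G2).

In every case $Q$ is tame and $v^*=\overline v^{\,*}$ on $Q$. This follows from (F2) and $S_{i-1}\subset S_L$ when $M\subset S_{i-1}$, and from (F3) otherwise. By (G1), $Q$ also contains every $v\in M$ with $\overline v\in U'$.

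Let $U$ be the largest tail whose image lies in $U'$. Then $M\cap U\subset Q$. The basis vectors outside $U$ are of two kinds:

- Vectors $\tilde b_j$ with $b'_j\notin U'$. Their labels are orthogonal to $\rho_k$ by induction.
- Vectors $g_s$ with $s>i$. These lie outside $U$ only if $b'_p\notin U'$. In that event $\rho_k\perp w'_p$, and since $\rho_k\in E'$, (F4) gives $\rho_k\perp z_s$.

Thus $v^*\perp\rho_k$ for every $v\notin U$. For $v\in M\cap U$, we have $v\in Q$, so $v^*=\overline v^{\,*}\in\overline M^{\,*}$, which is orthogonal to $\rho_k$ by induction. Property 4 follows. $\square$

**Proof of Theorem 1(b):**

Denote the prescribed accuracies by $r^0_k$. We may assume that $\varepsilon$ is smaller than all their increments.

In $W=\mathbb R^{L+1}$, let $\pi_j=(1,j,\dots,j^L)$ for $j\le m$. Any $L+1$ or fewer of these vectors are independent. Let $\mathcal F$ consist of the spaces $W_K=\operatorname{span}\{\pi_j:j\in K\}$ with $|K|\le L$. Among these spaces, $W_K\subset W_{K'}$ if and only if $K\subset K'$.

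Put $S_k=W_{K_k}$. For a revision, let $C_k$ consist of the vectors $\sum_{j\in K_k}c_j\pi_j$ whose coefficients have signs $\sigma^k$. For an extension, impose only the sign of the newly added variable. Apply Lemma 5.

Keep $r_L=r_L^0$, and let $(r_1,\dots,r_{L-1})$ range over a closed ball $B$ around its prescribed value. Take the radius below $\varepsilon/2$ and small enough that (A) holds throughout $B$.

For $\delta>0$, define a linear map by $\Lambda_\delta b_j=\delta^jw_j$. Let $f$ be the projection of $y$ on $\Lambda_\delta S_L$, and set

$$X_j=\Lambda_\delta\pi_j,\qquad Y=\sqrt{r_L}\,\frac f{\|f\|}+\rho_L .$$

*Limits.* For each $M\in\mathcal F$, fix a basis with distinct leads. If $v$ is one of its vectors, with lead $b_j$, then $\delta^{-j}\Lambda_\delta v$ is a combination of labels whose coefficients are polynomials in $\delta$. At $\delta=0$ it equals $v^*$. These rescaled vectors form a basis of $\Lambda_\delta M$ for $\delta>0$, and of $M^*$ for $\delta=0$.

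Their Gram matrix is thus invertible and continuous in $(\delta,r)$, including at $\delta=0$. So the inner products and coordinates of the relevant projections converge uniformly on $B$ as $\delta\to0$. In particular, $\|f\|^2\to r_L$, the vector $Y$ is well defined for small $\delta$, and $\|Y-y\|\to0$.

*Accuracies.* The vector $\rho_L$ is orthogonal to all predictors. Hence $\|Y\|=1$, and both $K_L$ and the full regression have accuracy exactly $r_L$. By property 1, $R^2_{K_k}\to r_k$.

Let $W_K$ be a rival. Property 4 gives $\rho_k\perp W_K^*$ for some $k<|K|$. The distance from $y$ to $W_K^*$ is then at least $\langle y,\rho_k\rangle/\|\rho_k\|=\sqrt{1-r_k}$. So the limit of $R^2_K$ is at most $r_{|K|-1}$. For small $\delta$, therefore, $R^2_K<r^0_{|K|-1}+\varepsilon$ throughout $B$.

*Signs.* Let $k$ be a revision. Choose the basis of $S_k$ to include $v_k$, and let $b_j$ be its lead. Let $\beta$ be the coefficient vector of the regression on $K_k$. Since $b_j$ is the last lead of $S_k$, property 2 implies that $\delta^j\sum_{h\in K_k}\beta_h\pi_h$ converges to a positive multiple of $v_k\in C_k$. Thus $\beta$ has signs $\sigma^k$ for small $\delta$.

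Let $k$ be an extension, adding predictor $j$. Write $v_k=c\pi_j+v$, where $v\in S_{k-1}$ and $c$ has sign $\sigma^k(j)$. Let $e$ be the residual of $Y$ on $K_{k-1}$. By property 2, for small $\delta$,

$$c\langle X_j,e\rangle=\langle\Lambda_\delta v_k,e\rangle>0 .$$

So the new coefficient has the prescribed sign. By compactness, one $\delta$ serves for all $k$ and all points of $B$.

*Exactness.* Let $\Phi(r)=(R^2_{K_1},\dots,R^2_{K_{L-1}})$. For small $\delta$, the continuous map $r\mapsto r^0+r-\Phi(r)$, in the first $L-1$ coordinates, takes $B$ into itself. By Brouwer's theorem it has a fixed point. (For $L=1$ there is nothing to adjust.)

At this point $R^2_{K_k}=r^0_k$ for every $k$, so $K_1,\dots,K_L$ are the only nonempty efficient rules. At an extension, the old coefficients keep their signs by part (a). By (B) and induction on $k$, all signs are as prescribed.

Finally, $Y$ and the predictors span at most $L+2$ dimensions, so $L+3$ observations suffice. $\square$

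**Proof of Theorem 2:**

Normalize the predictors to unit length, and assume $\tau>0$, as otherwise there is nothing to prove. Let $\beta^k$ be the coefficient vector of $K_k$, and let $r_k$ be its accuracy. Write

$$\gamma_k=|\beta^k_1|,\qquad \Delta_k=r_k-r_{k-1},\qquad \phi_k=\gamma_{k-1}\gamma_k/\Delta_k .$$

We show that $\phi_k$ starts above $1/2$, at least doubles at each step, and is still at most $1/(2\tau)$ at $k=L-2$.

Let $K_2=\{1,j\}$, and put $c_h=\langle X_h,Y\rangle$. Since $K_1=\{1\}$ is efficient, $|c_j|\le|c_1|=\gamma_1$. The normal equations give

$$c_1^2-c_j^2=\big(1-\langle X_1,X_j\rangle^2\big)\big((\beta^2_1)^2-(\beta^2_j)^2\big),$$

so $|\beta^2_j|\le\gamma_2$. Hence $\Delta_2<r_2=\beta^2_1c_1+\beta^2_jc_j\le2\gamma_1\gamma_2$, that is, $\phi_2>1/2$.

Next, fix $k\le L-2$ and put $t=\gamma_{k+2}/(\gamma_k+\gamma_{k+2})$. The vector $t\beta^k+(1-t)\beta^{k+2}$ has first coordinate zero, so it uses at most $k+1$ predictors. Because the two rules are nested, its squared error is $1-r_{k+2}+t^2(\Delta_{k+1}+\Delta_{k+2})$. This must be at least $1-r_{k+1}$, so

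$$t^2(\Delta_{k+1}+\Delta_{k+2})\ge\Delta_{k+2}. \tag{3}$$

Substituting for $t$ gives $\gamma_{k+2}^2\Delta_{k+1}\ge2\gamma_k\gamma_{k+2}\Delta_{k+2}$. Therefore $\phi_{k+2}\ge2\phi_{k+1}$, and $\phi_{L-2}>2^{L-5}$.

Comparing the fitted values of the same two rules gives $\tau(\gamma_k+\gamma_{k+2})^2\le\Delta_{k+1}+\Delta_{k+2}$. Since $\gamma_k=(1-t)(\gamma_k+\gamma_{k+2})$, (3) yields

$$\sqrt\tau\,\gamma_k\le\sqrt{\Delta_{k+1}+\Delta_{k+2}}-\sqrt{\Delta_{k+2}}\le\min\Big\{\sqrt{\Delta_{k+1}},\ \frac{\Delta_{k+1}}{2\sqrt{\Delta_{k+2}}}\Big\}.$$

Use the first bound at $k=L-2$ and the second at $k=L-3$, and multiply. The result is $\tau\phi_{L-2}\le1/2$. Hence $\tau<2^{4-L}$. $\square$

**Proof of Proposition 3:**

Assume $\varepsilon<1$. Choose an even $D\ge4$ with $8/D\le\varepsilon^2$ and $16/D^2<\varepsilon$. Write $m=2D+2+2P$. The database has $P+1$ mutually orthogonal blocks, and $Y$ is the sum of their contributions. In this proof we do not normalize $Y$. Define the *surplus* of a rule as its explained sum of squares minus its size. Surplus is additive across blocks.

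Each of $P$ blocks contains two unit predictors $X,X'$ with inner product $-\varepsilon$, and contributes $(X+X')/\sqrt{1-\varepsilon}$ to $Y$. Using zero, one, or both predictors gives surplus $0$, $-\varepsilon$, or $0$, respectively.

For the remaining block, take disjoint index sets $I,J$ of sizes $D$ and $D+1$, and orthonormal vectors $e_0$ and $(e_j)_{j\in I\cup J}$. The block contributes $\sum_{j\in I\cup J}e_j$ to $Y$. Its predictors are the $e_j$ for $j\in I\cup J$, and

$$X_1=e_0+\frac2D\sum_{j\in I}e_j-\frac2{D+1}\sum_{j\in J}e_j .$$

The eigenvalues of this block's correlation matrix differ from $1$ by at most $\sqrt{8/D}$. Those of the other blocks are $1\pm\varepsilon$.

A rule omitting $X_1$ has zero surplus in this block. A rule that contains $X_1$, and omits fractions $u$ of $I$ and $v$ of $J$, has surplus $\Gamma-1$ in it, where

$$\Gamma=\frac{4(u-v)^2}{1+4u/D+4v/(D+1)} .$$

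The coefficient of $X_1$ has the sign of $u-v$. Consider two corners:

- $(u,v)=(1,0)$ has size $D+2$, a positive coefficient, and $\Gamma=4D/(D+4)$.
- $(u,v)=(0,1)$ has size $D+1$, a negative coefficient, and $\Gamma=4(D+1)/(D+5)$.

These two values exceed $1$ and differ by less than $\varepsilon$. Elsewhere $t=|u-v|\le D/(D+1)$, and

$$\Gamma\le\frac{4t^2}{1+4t/(D+1)}\le\frac{4D^2}{D^2+6D+1}<\frac{4D}{D+4}.$$

Thus every rule made of a corner and whole pairs has a larger surplus than every rule not of this form. Such rules exist for each size $k$ with $D<k\le m-D$, and the parity of $k$ determines the corner.

Their explained sum of squares is below $k+3\le m-1$, whereas the full regression explains $m-1$. By the proof of Theorem 1(a), they are efficient. $\square$

**Proof of Theorem 4:**

Let $E$ and $E'$ attain $r_k$ and $r_l$. Place the attributes of $E'$ in $l$ slots, leaving some empty if necessary. Add to $E$ the contents of $a$ slots chosen uniformly at random. For each case, an attribute of $E'$ attaining its maximum is included with probability at least $a/l$, and $E$ is always included. The expected accuracy is therefore at least the right side of (E).

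Conversely, let the sequence be constant from $L\ge1$ on, with common denominator $d$. Take one attribute $(l,h)$ for each $1\le h\le l\le L$. Take one case for each tuple $(t,h_1,\dots,h_L)$ with $1\le t\le d$ and $1\le h_l\le l$. Its entry on attribute $(l,h)$ is $0$ if $h_l=h$ and $t\le dr_l$, and is $1$ otherwise. The accuracy of a rule is the fraction of cases with a zero on one of its attributes.

The group of all $l$ attributes $(l,\cdot)$ has accuracy $r_l$. Now consider any rule, containing $a_l$ attributes from group $l$. Let $\theta_l$ be the accuracy of its part in the first $l$ groups, with $\theta_0=0$. The event of having a zero in its first $l-1$ groups is independent of $h_l$, and it implies $t\le dr_l$. Hence

$$\theta_l=\theta_{l-1}+\frac{a_l}l(r_l-\theta_{l-1}).$$

By (E) and induction, $\theta_l\le r_{a_1+\dots+a_l}$. So no rule with at most $k$ attributes has accuracy above $r_k$. $\square$

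## 8 Appendix B: Least Squares

Including an intercept is equivalent to centering all variables. We do so and, unless stated otherwise, scale $Y$ to unit length. Then $R^2_K$ is the squared length of the projection of $Y$ on the span of the predictors in $K$, and the residual has squared length $1-R^2_K$.

Accuracies and coefficients depend only on inner products. Any collection of vectors spanning $d$ dimensions can therefore be realized by $d+1$ observations, through an isometric embedding in the mean-zero subspace of $\mathbb R^{d+1}$.

If $K\subset K'$, the difference between the two fitted vectors has squared length $R^2_{K'}-R^2_K$, and it is orthogonal to the residual of $K'$.

Suppose that $X_j$ lies at distance $d_j>0$ from the span of $K$, and let $e$ be the residual of $K$. When $X_j$ is added to $K$, its coefficient is $\langle X_j,e\rangle/d_j^2$, and the explained sum of squares rises by $\langle X_j,e\rangle^2/d_j^2$.

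Finally, if $X_1$ has unit length and tolerance $\tau$, then $\|\sum_j\beta_jX_j\|^2\ge\tau\beta_1^2$ for every $\beta$.
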